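# DIMENSION-FREE ALIGNMENT OF DETERMINISTIC FLOW MAPS BY NOISE RELABELING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Aligning a generative model with a constraint should remove violations while preserving the relative probabilities of valid samples. Methods that target this conditional law, or an exponential reward tilt, typically rely on stochastic rollouts or learned posterior samplers. Recent simulation-free updates for deterministic flow maps optimize other objectives and depend on the Jacobian of the map. We prove that values of a deterministic map and of a black-box penalty suffice. Each round of our method regresses the penalty on the Gaussian seed, converts the fit into a potential through a linear Poisson equation, and trains the map to reproduce its old outputs from shifted seeds. For arbitrary learned functions, the distance to the tilt of strength $\lambda$ after $N$ rounds is controlled by the regression errors plus $O(\lambda^4/N)$. With exact rounds, any measurable constraint of initial probability $a$ is met with probability $1-\delta$ after $O(\log^2(e/a)/\varepsilon+\log^*(1/\delta))$ rounds, and no feasible event gains more than a factor $e^\varepsilon$ in conditional probability. The exact aligned map returns the same sample under every schedule. The constants involve no dimension, Lipschitz constant, or Jacobian error.

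## 1 INTRODUCTION

Flow maps generate a sample in one network evaluation or in several shorter transitions (Boffi et al., 2025). In scientific applications, they must often be adapted to a constraint after pretraining. The ideal result is the pretrained law conditioned on feasibility, obtained without simulating trajectories and available at every step count.

Anonymous (2026) pursue simulation-free constraint alignment with a map-based adjoint, in which the Jacobian of a learned map carries the gradient of a terminal penalty back to the velocity. They identify three limitations: training does not control that Jacobian, hard feasibility needs a separate projection, and the penalty must be differentiable. Their fidelity bound also grows exponentially with the Lipschitz constant of the velocity, and it does not identify the law that alignment approaches. Mammadov et al. (2026b) obtain a simulation-free method with a specified target by replacing the exponential tilt with a transport-regularized law.

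We ask whether a deterministic flow map can reach the conditional or tilted law itself, with a fixed number of map evaluations per training example and a quantitative guarantee. The answer is yes, for every measurable generator and constraint of positive probability. Our contributions are:

▷ **A derivative-free update.** We shift seeds by the gradient of a Gaussian Poisson potential. The associated proximal map pushes the Gaussian *pointwise below* the desired exponential weight. The deficit is of second order in every $L^p$, uniformly in the dimension, even for discontinuous penalties (Lemma 2).

▷ **A guarantee for learned maps.** Two regression errors per round bound the distance to the tilted law (Theorem 3). Both compare function values on Gaussian inputs.

▷ **Hard constraints at every step count.** Exact rounds approach the conditional law in a number of rounds quadratic in $\log(1/a)$. The violation probability eventually decays like the reciprocal of a tower of exponentials (Theorem 4). These guarantees hold simultaneously for all schedules (Proposition 5).

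Table 1: Targets and requirements of training-time alignment methods.

| Method | Target | Source of terminal feedback |
|---|---|---|
| Adjoint Matching | Exponential tilt | Stochastic rollouts and adjoints |
| Meta Flow Maps | Exponential tilt | Learned stochastic posterior map |
| Noise Hypernetworks | Approximate tilt | Generator Jacobian |
| Wasserstein-tilted flow maps | Transport-regularized law | Flow map Jacobian |
| Map adjoint | Penalized flow matching | Flow map Jacobian |
| Noise relabeling | Tilt or conditional law | Values of a deterministic map |

## 2 RELATED WORK

**Constrained generation and reward alignment.** Adjoint Matching reaches the exponential tilt through memoryless stochastic control (Domingo-Enrich et al., 2025). Meta Flow Maps and Diamond Maps learn stochastic maps for posterior sampling (Potaptchik et al., 2026; Holderrieth et al., 2026). Tilt Matching updates an interpolant velocity through small successive tilts (Potaptchik et al., 2025). We also use successive tilts, but the generator need not come from an interpolant. For binary constraints, Jaiswal & Farooque (2026) learn a Doob function that guides a diffusion during sampling.

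**Few-step and noise-space alignment.** It is known that tilting the output of a generator is equivalent to tilting its seed (Venkatraman et al., 2025; Eyring et al., 2025; Shin et al., 2026). Variational Flow Maps train a noise adapter jointly with the map (Mammadov et al., 2026a), and Wang et al. (2026) align one-step generators from black-box rewards by transport distillation. The closest update to ours is the residual seed map of Noise Hypernetworks. Its objective drops a log-determinant term, bounded by $d(-\log(1-L)-L)$ for an $L$-Lipschitz residual with $L<1$ (Eyring et al., 2025). We control the corresponding term without $d$ or $L$. To our knowledge, no earlier method for aligning deterministic generators has a finite-round guarantee that is free of both dimension and regularity assumptions.

**Transport by Poisson equations.** Realizing a change of density through a Poisson equation goes back to Moser (1965) and underlies particle flows for Bayesian inference (Reich, 2011; Maurais & Marzouk, 2024). Pulling the problem back to a fixed reference after each layer is used by Brennan et al. (2020) and Cui & Dolgov (2022). Ambrosio et al. (2019) use the Poisson equation to linearize optimal transport. Our proofs borrow the Alexandrov–Bakelman–Pucci contact-set argument (see Cabré, 2008), the Gaussian Jacobian formula (see Feyel & Üstünel, 2004), and the inequalities of Meyer (1984). Our contribution is the resulting finite-step estimate for rough data and the alignment guarantees built on it.

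## 3 FLOW MAPS WITH TERMINAL CONSTRAINTS

Let $\gamma$ be the standard Gaussian law on $\mathbb R^d$, and write $\|\cdot\|_p$ for the norm of $L^p(\gamma)$. All sets and functions are Borel. The letters $C,c$ denote positive universal constants.

A flow map $T(x;s,t)$, with $T(x;s,s)=x$, defines the one-step generator $G=T(\cdot;0,1)$. For a schedule $\mathcal P=(0=t_0<\dots<t_J=1)$, let $G_{\mathcal P}$ be the composition of the transitions over $[t_j,t_{j+1}]$. Our one-step results allow any $G:\mathbb R^d\to\mathbb R^n$, so they also cover latent decoders.

The pretrained generator $G_0$ has law $\mu_0=(G_0)_\#\gamma$. Given a feasible set $\mathcal C$ with $a=\mu_0(\mathcal C)>0$, or a penalty $\rho\ge0$, the targets are

$$\pi_{\mathcal C}=\mu_0(\cdot\mid\mathcal C),\qquad \pi_\lambda=\frac{e^{-\lambda\rho}\mu_0}{\mu_0(e^{-\lambda\rho})}.\tag{1}$$

**The obstacle for adjoint feedback.** Let $\phi^v$ be the flow of a velocity $v$, and suppose $G_0=\phi_1^{v^0}$. Up to a constant, penalized flow matching with population velocity $v^0$ and reference densities $p_t$ is

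$$\mathcal J(v)=\int_0^1\!\!\int|v-v^0|^2p_t\,dx\,dt+\lambda\,\mathbb E_{Z\sim\gamma}\,\rho(\phi^v_1(Z)).\tag{2}$$

**Proposition 1 (Stationary points do not gain feasibility).** *Let $\rho\ge0$ be $C^1$ and vanish on $\mathcal C$. Let $p_t(x)$ be positive and continuous for $0<t<1$, and let $v,v^0$ be continuous with bounded continuous spatial derivatives. Suppose $\mathcal J(v)<\infty$ and $v$ is stationary under smooth compactly supported perturbations. Then $(\phi_1^v)_\#\gamma$ and $\mu_0$ agree on all subsets of $\mathcal C$. In particular, the feasibility probability equals $a$ for every $\lambda$.*

The proof is in Appendix A.6. The statement concerns unrestricted velocities, so it is compatible with the reductions in mean violation observed for shared networks. It shows that an exact Jacobian would not be enough. Feasible trajectories must move to make room for the others, but their own terminal gradients vanish.

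## 4 SIMULATION-FREE NOISE RELABELING

### 4.1 A Poisson Potential on Seed Space

Let $\mathsf L=\Delta-y\cdot\nabla$ be the Ornstein–Uhlenbeck operator. Its semigroup is $P_th(y)=\mathbb E\,h(e^{-t}y+\sqrt{1-e^{-2t}}\,\xi)$, where $\xi\sim\gamma$. For bounded $h$, put $\bar h=h-\gamma(h)$ and $\operatorname{osc}h=\sup h-\inf h$. The *potential* of $h$ is

$$f=-\int_0^\infty P_t\bar h\,dt,\qquad\text{which solves }\ \mathsf Lf=\bar h.\tag{3}$$

It is $C^1$, and its gradient depends only on values of $h$:

$$\nabla f(y)=-\int_0^{\pi/2}\mathbb E\big[\xi\,h(y\cos\vartheta+\xi\sin\vartheta)\big]\,d\vartheta.\tag{4}$$

If $h=-\eta\,\rho\circ G$ is Lipschitz, integration by parts rewrites (4) as $\eta\int_0^1\mathbb E\,\nabla(\rho\circ G)(\alpha y+\sqrt{1-\alpha^2}\,\xi)\,d\alpha$. This is the full-interval map adjoint averaged over correlated seeds. A feasible seed therefore receives feedback from infeasible ones.

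Define the relabeling map and the proximal map by

$$R(y)=y+\nabla f(y),\qquad S(z)=\operatorname*{arg\,min}_y\Big\{f(y)+\tfrac12|y-z|^2\Big\}.\tag{5}$$

The minimizer exists and is unique for almost every $z$. We break ties lexicographically. Then $R\circ S=\mathrm{id}$, although $R$ need not be injective.

**Lemma 2 (Proximal tilting).** *Let $h$ be bounded, with $b=\operatorname{osc}h$. There is a function $\ell:\mathbb R^d\to[0,1]$ such that*

$$S_\#\gamma=(1-\ell)\,e^{\bar h}\,\gamma,\tag{6}$$

$$\|\ell\|_p\le Cp^2b^2\qquad\text{for all }p\ge1.\tag{7}$$

*Moreover, $S(R(y))=y$ for almost every $y$ with $\ell(y)<1$.*

The proof is in Appendix A.3. Both conclusions hold at every step size. The implicit form of the step matters. The density of $S_\#\gamma$ at $y$ involves $h(y)$, whereas the explicit step $\mathrm{id}-\nabla f$ would involve $h$ at a displaced point.

### 4.2 Training on Relabeled Trajectories

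Round $k$ starts from a map $T_k$, with generator $G_k$ and law $\mu_k=(G_k)_\#\gamma$. For a step size $\eta$, it performs two regressions over $y\sim\gamma$.

**Fitting a critic.** Fit a bounded scalar function $c_k(y)\approx\rho(G_k(y))$. Let $f_k,R_k,S_k$ be the objects in (3) and (5) for $h=-\eta c_k$.

The Poisson equation need not be solved numerically. For example, take $g(y)=\sum_j u_j\tanh(w_j\cdot y+b_j)$ and parametrize $c_k=\text{const}-\mathsf Lg$. This critic is bounded and has a closed form, and $\nabla f_k=\eta\nabla g$.

**Fitting the map.** Form the trajectory

$$x_t=T_k\big(y+(1-t)\nabla f_k(y);\,0,t\big),\tag{8}$$

and fit $T_{k+1}(x_s;s,t)\approx x_t$. This trajectory starts at the shifted seed and ends at the old sample. On the full interval, the regression is

$$\boxed{\,G_{k+1}\big(y+\nabla f_k(y)\big)\approx G_k(y).\,}\tag{9}$$

Each example uses at most two evaluations of $T_k$. Neither $T_k$ nor $\rho$ is differentiated, and $S_k$ is never computed. The seed law remains $\gamma$, so every round uses the same operator $\mathsf L$.

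We call a round *exact* if $c_k=\rho\circ G_k$ and $G_{k+1}=G_k\circ S_k$.

## 5 FIDELITY, FEASIBILITY, AND CROSS-SCHEDULE BOUNDS

### 5.1 Learned Maps

Let $\rho$ take values in $[0,1]$ and let $\lambda\ge1$. Fix a metric on outputs such that

$$\min\{1,\lambda|\rho(x)-\rho(x')|\}\le\operatorname{dist}(x,x')\le1.$$

Let $\mathsf W(\mu,\nu)=\sup_\varphi|\mu(\varphi)-\nu(\varphi)|$, where $\varphi$ ranges over $[0,1]$-valued functions that are 1-Lipschitz for this metric. The discrete metric gives total variation. The metric $\min\{1,|x-x'|+\lambda|\rho(x)-\rho(x')|\}$ controls both the bounded-Lipschitz distance and the mean penalty.

The target can concentrate on a fraction of seeds as small as about $e^{-\lambda}$. We therefore measure a loss by its mean over the worst such fraction:

$$\|g\|_{[\lambda]}=\sup\big\{\gamma(w|g|):0\le w\le e^\lambda,\ \gamma(w)\le1\big\}\le\inf_{p\ge1}e^{\lambda/p}\|g\|_p.\tag{10}$$

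The inequality follows from Hölder's inequality. The two regression errors are

$$\mathcal E_k^{\rm crit}=\|c_k-\rho\circ G_k\|_{[\lambda]},\qquad \mathcal E_k^{\rm map}=\|\operatorname{dist}(G_{k+1}\circ R_k,\,G_k)\|_{[\lambda]}.\tag{11}$$

**Theorem 3 (Regression errors control alignment).** *Let $\eta=\lambda/N$ and $B\ge1$. For any generators $G_0,\dots,G_N$ and any critics with $\operatorname{osc}c_k\le B$,*

$$\mathsf W(\mu_N,\pi_\lambda)\le5\sum_{k=0}^{N-1}\big(\eta\,\mathcal E_k^{\rm crit}+\mathcal E_k^{\rm map}\big)+\frac{CB^2\lambda^4}{N}.\tag{12}$$

*The choice $G_{k+1}=G_k\circ S_k$ always gives $\mathcal E_k^{\rm map}\le CB^2\lambda^4/N^2$. In particular, exact rounds satisfy $\mathrm{TV}(\mu_N,\pi_\lambda)\le C\lambda^4/N$.*

The proof is in Appendix A.4. The errors add across rounds and can be estimated on held-out seeds without simulation. The generators may be discontinuous or non-invertible.

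The theorem also covers hard constraints. For $\rho=\mathbf 1_{\mathcal C^c}$ and $\lambda=\log(e/(a\varepsilon))$, we have $\mathrm{TV}(\pi_\lambda,\pi_{\mathcal C})=\pi_\lambda(\mathcal C^c)\le e^{-\lambda}/a\le\varepsilon$.

### 5.2 Hard Constraints

For exact rounds, the sign of the deficit in (6) gives a stronger conclusion. Let $\log^*x$ be the number of logarithms needed to bring $x$ to at most 1.

**Theorem 4 (Conditioning on an arbitrary set).** *Let $\varepsilon,\delta\in(0,1)$, $\rho=\mathbf 1_{\mathcal C^c}$, and $m_k=\mu_k(\mathcal C^c)$. Run exact rounds with step sizes*

$$\eta_k=\begin{cases}\varepsilon/(2\log(e/a)),&m_k>1/2,\\ \varepsilon/(16\sqrt{m_k}),&m_k\le1/2,\end{cases}\tag{13}$$

*until $m_k\le\delta$. The procedure stops after*

$$N\le C\,\frac{\log^2(e/a)}{\varepsilon}+\log^*(1/\delta)$$

*rounds, and*

$$\mu_N(\mathcal C)\ge1-\delta,\qquad \mu_N(E\mid\mathcal C)\le e^{\varepsilon}\,\pi_{\mathcal C}(E)\quad\text{for every }E.\tag{14}$$

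*For any penalty $\rho:\mathbb R^n\to[0,\infty]$ with $a:=\mu_0(e^{-\lambda\rho})>0$, the same procedure with one extra seed coordinate reaches $\pi_\lambda$ within total variation $\varepsilon$ in $C\log^2(e/a)/\varepsilon$ rounds.*

The proof is in Appendix A.5. The feasible set may be disconnected or have empty interior. Because (14) is multiplicative, it rules out the accumulation of mass on the constraint boundary that projection produces.

### 5.3 Sampling Schedules

Write $X^0_t=T_0(\cdot;0,t)$ and define

$$X_t^{k+1}=X_t^k\circ\big((1-t)\,\mathrm{id}+tS_k\big).\tag{15}$$

When $T_k(\cdot;0,t)=X_t^k$ and $y=S_k(z)$, the training trajectory (8) is exactly $X_t^{k+1}(z)$.

**Proposition 5 (Any-step alignment).** *Suppose $X_t^0$ is injective for $t<1$, as it is for an ODE flow.*

1. *The transitions $T_N(\cdot;s,t)=X_t^N\circ(X_s^N)^{-1}$, $s<t$, are well defined on generated states. Every schedule returns the same sample $G_0\circ S_0\circ\dots\circ S_{N-1}(z)$.*
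2. *Suppose also that $X^0$ is a smooth family of diffeomorphisms. If the critics are smooth and $K$-Lipschitz, with oscillation at most $B\ge1$ and $B\eta\log(e+K)\le c$, then $T_N$ is the flow map of a smooth velocity.*

The proof is in Appendix A.6. Thus the guarantees for exact rounds hold for all schedules at once.

For an arbitrary learned $T_N$, coupling through a common seed shows that schedule $\mathcal P$ adds at most $\mathbb E\operatorname{dist}(G_{N,\mathcal P}(Z),G_N(Z))$ to (12). This term involves only the final model and is not amplified by the tilting weights. For Lipschitz penalties and the second metric above, Proposition 3 of Anonymous (2026) bounds it through the self-distillation residual, under the hypotheses stated there.

## 6 CONCLUSION AND LIMITATIONS

A deterministic flow map can be aligned with a conditional or tilted law by repeatedly reassigning its own outputs to shifted seeds. The update uses only values of the map and the penalty, and its discretization error is independent of dimension and regularity.

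Theorem 3 reduces alignment to regression. It does not show that a given architecture or optimizer attains small errors, and we report no experiments. Our bounds count rounds rather than penalty evaluations: finding even one feasible seed of a black-box constraint can take order $1/a$ evaluations. Theorem 4 uses the proximal map itself, which requires a nonconvex minimization at the large final step sizes. Fidelity is measured relative to the pretrained law, and an equality constraint of probability zero needs a tolerance. We do not know whether the powers of $\lambda$ and $\log(1/a)$ are optimal.

## A PROOFS

We first bound the Hessian of the potential and use that bound to prove Lemma 2. We then iterate the lemma to obtain Theorems 3 and 4.

### A.1 Classical results used

**Area formula** (Marcus & Mizel, 1973). A continuous map $R\in W^{1,q}_{\rm loc}(\mathbb R^d;\mathbb R^d)$ with $q>d$ is differentiable almost everywhere, with derivative equal to its weak derivative. For every $g\ge0$,

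$$\int g\,|\det DR|\,dy=\int\sum_{y\in R^{-1}(z)}g(y)\,dz.$$

**Maximal inequality** (Stein, 1970b). We have $\|\sup_{t>0}P_t|g|\|_q\le C\|g\|_q$ for $q\ge2$. The case $q=2$ holds with a universal constant for symmetric Markov semigroups. Larger $q$ follow by applying that case to $|g|^{q/2}$ and using Jensen's inequality.

**Calderón–Zygmund inequality on $\mathbb S^2$.** For smooth $F$ on the unit sphere, let

$$U(x)=\frac1{4\pi}\int_{\mathbb S^2}\log(1-x\cdot\omega)F(\omega)\,d\omega.\tag{16}$$

Then $\Delta_{\mathbb S^2}U$ equals $F$ minus its mean, and $\|\nabla^2U\|_{L^q(\mathbb S^2)}\le Cq\|F\|_\infty$ for $q\ge2$. This follows from the planar estimate $\|\nabla^2u\|_{L^q}\le Cq\|\Delta u\|_{L^q}$ for compactly supported $u$ (Stein, 1970a), applied with cutoffs in two stereographic charts. The lower-order terms are bounded because (16) gives $|U|+|\nabla U|\le C\|F\|_\infty$.

### A.2 Estimates for the potential

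Fix $h$ with oscillation $b$. Differentiating the Gaussian kernel and applying Cauchy–Schwarz gives

$$\|\nabla^jP_th\|_{\rm op}\le Cb\,(e^{2t}-1)^{-j/2},\qquad j=1,2,3.\tag{17}$$

For $j=1$ one can take $C=1/2$. Hence (3) converges locally uniformly, $f\in C^1$, and $|\nabla f|\le\pi b/4\le b$. The substitution $e^{-t}=\cos\vartheta$ gives (4).

The next lemma is a form of Meyer's inequality. We need linear growth in $q$ for the Hilbert–Schmidt norm of the Hessian, so we include a proof. It adapts the rotation argument of Pisier (1988) from the circle to the sphere.

**Lemma 6 (Hessian bound).** *For every $q\ge2$, the weak Hessian $H=\nabla^2f$ exists and satisfies $\big\|\|H\|_{\rm HS}\big\|_q\le Cqb$. Moreover, $\mathsf Lf=\bar h$ almost everywhere.*

*Proof.* Subtract a constant so that $|h|\le b$. Assume first that $h$ is smooth with bounded derivatives. For $|\alpha|<1$, put

$$Q_\alpha(y)=\mathbb E\,(\nabla^2h)(\alpha y+\sqrt{1-\alpha^2}\,\xi)=\frac{\mathbb E[(\xi\xi^\top-I)\,h(\alpha y+\sqrt{1-\alpha^2}\,\xi)]}{1-\alpha^2}.$$

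For symmetric $V$, we have $\operatorname{Var}(\xi^\top V\xi)=2\|V\|_{\rm HS}^2$. Duality therefore gives $\|Q_\alpha\|_{\rm HS}\le\sqrt2\,b/(1-\alpha^2)$. Substituting $\alpha=e^{-t}$ in (3) gives

$$H=-\int_0^1\alpha\,Q_\alpha\,d\alpha.\tag{18}$$

Let $y,\xi_1,\xi_2$ be independent with law $\gamma$. Define a random function on $\mathbb S^2$ by

$$F(\omega)=h(\omega_0y+\omega_1\xi_1+\omega_2\xi_2),$$

and let $U$ be given by (16). Let $A=\nabla^2U(e_0)[e_1,e_2]$, where $e_0,e_1,e_2$ is the standard basis. Subtracting $F(e_0)$ from $F$ changes $U$ by a constant. Differentiating the kernel then gives

$$A=-\frac1{4\pi}\int_{\mathbb S^2}\frac{\omega_1\omega_2}{(1-\omega_0)^2}\big(F(\omega)-F(e_0)\big)\,d\omega.$$

The kernel is $O(|\omega-e_0|^{-2})$, and the Lipschitz constant of $F$ has all moments. Thus the integral converges absolutely and Fubini's theorem applies below.

Gaussian integration by parts gives $\mathbb E[\xi_1\xi_2^\top F(\omega)\mid y]=\omega_1\omega_2Q_{\omega_0}(y)$, and the term $F(e_0)$ contributes zero. Write $d\omega=d\alpha\,d\psi$ with $\alpha=\omega_0$. Since $\int_0^{2\pi}\cos^2\psi\sin^2\psi\,d\psi=\pi/4$,

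$$4\,\mathbb E[\xi_1\xi_2^\top A\mid y]=-\frac14\int_{-1}^1(1+\alpha)^2Q_\alpha(y)\,d\alpha.$$

Comparing with (18),

$$H(y)=4\,\mathbb E[\xi_1\xi_2^\top A\mid y]+\frac14\int_{-1}^1(1-|\alpha|)^2Q_\alpha(y)\,d\alpha.$$

The last term has Hilbert–Schmidt norm at most $b$. The entries of $\xi_1\xi_2^\top$ are orthonormal random variables, so Bessel's and Jensen's inequalities give

$$\|H(y)\|_{\rm HS}\le4\,\mathbb E[|A|^q\mid y]^{1/q}+b.$$

The law of $F$ is invariant under rotations of $\mathbb S^2$. Consequently,

$$\mathbb E|A|^q\le\mathbb E|\nabla^2U(e_0)|^q=\frac1{4\pi}\,\mathbb E\int_{\mathbb S^2}|\nabla^2U|^q\le(Cqb)^q.$$

This proves the bound for smooth $h$. In that case $\mathsf Lf=\bar h$ follows from $\mathsf LP_t=\partial_tP_t$.

For general $h$, apply the result to $P_\tau h$, whose potential is $P_\tau f=-\int_\tau^\infty P_t\bar h\,dt$. As $\tau\to0$, these potentials and their gradients converge uniformly to $f$ and $\nabla f$, and $P_\tau h\to h$ in $L^2(\gamma)$. Weak compactness of the Hessians in $L^q(\gamma)$ gives both conclusions. □

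We next need a global estimate centered at a single point, in the spirit of Bojarski & Hajłasz (1993).

**Lemma 7 (Pointwise Lipschitz bound).** *There is a function $M\ge b$ such that $M\ge\|H\|_{\rm HS}$ almost everywhere, $\|M\|_q\le Cqb$ for $q\ge2$, and*

$$|\nabla f(y')-\nabla f(y)|\le M(y)\,|y'-y|\qquad\text{for all }y'\ne y.\tag{19}$$

*Proof.* Integrating (17) over $(0,\tau)$ and $(\tau,\infty)$ gives, respectively,

$$|\nabla f-\nabla P_\tau f|\le Cb\sqrt\tau,\qquad\|\nabla^3P_\tau f\|_{\rm op}\le Cb/\sqrt\tau.$$

Also $\nabla^2P_\tau f=e^{-2\tau}P_\tau H$. Choose $\tau=|y'-y|^2$ and expand $\nabla P_\tau f$ at $y$. This gives (19) with

$$M=\sup_{\tau>0}P_\tau\|H\|_{\rm HS}+Cb,\qquad C\ge1.$$

The moment bound follows from Lemma 6 and the maximal inequality. Finally, $P_\tau\|H\|_{\rm HS}\to\|H\|_{\rm HS}$ almost everywhere along a sequence $\tau\to0$. □

### A.3 The proximal step

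*Proof of Lemma 2.* Put $\Psi(y)=|y|^2/2+f(y)$, so that $R=\nabla\Psi$. Since $f$ is Lipschitz, the function $z\cdot y-\Psi(y)$ attains its maximum $\Psi^*(z)$ for every $z$. Its maximizers are the minimizers in (5), and each is a subgradient of the finite convex function $\Psi^*$. They are therefore unique for almost every $z$.

Define the closed contact set

$$\Gamma=\{y:\Psi(y')\ge\Psi(y)+R(y)\cdot(y'-y)\ \text{ for all }y'\}.$$

The maximizers for $z$ are exactly the points of $\Gamma\cap R^{-1}(z)$. By Lemma 6, the area formula applies to $R$. Writing $\gamma(\cdot)$ also for the Gaussian density, we obtain

$$\gamma\{z:S(z)\in E\}=\int_{E\cap\Gamma}\gamma(R(y))\,|\det(I+H(y))|\,dy.$$

At almost every point of $\Gamma$, the second-order condition gives $I+H\succeq0$. Using $\operatorname{tr}H-y\cdot\nabla f=\bar h$, we obtain (6) with

$$1-\ell=\mathbf 1_\Gamma\,\det(I+H)\,e^{-\operatorname{tr}H}\,e^{-|\nabla f|^2/2}.\tag{20}$$

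Each eigenvalue $u\ge-1$ of $H$ satisfies $0\le(1+u)e^{-u}\le1$. Hence $0\le\ell\le1$ almost everywhere.

Now suppose $M(y)\le1/2$. Integrating (19) along segments gives

$$f(y')\ge f(y)+\nabla f(y)\cdot(y'-y)-\tfrac14|y'-y|^2\qquad\text{for all }y',$$

so $y\in\Gamma$. At almost every such point, the eigenvalues of $H$ lie in $[-1/2,1/2]$, where $\log(1+u)-u\ge-u^2$. Thus (20) gives

$$\ell\le\|H\|_{\rm HS}^2+\tfrac12|\nabla f|^2\le2M^2.$$

If $M(y)>1/2$, then $\ell\le1\le4M^2$. Therefore $\|\ell\|_p\le4\|M\|_{2p}^2\le Cp^2b^2$.

Finally, $R\circ S=\mathrm{id}$ implies that $S\circ R=\mathrm{id}$ holds $S_\#\gamma$-almost everywhere. By (6), it holds almost everywhere on $\{\ell<1\}$. □

### A.4 Learned rounds

*Proof of Theorem 3.* We may assume $B\eta\le1$, since otherwise the claimed bounds exceed 1. For a nonnegative weight $w$ with positive mean, write $\widehat w=w/\gamma(w)$. We use the inequality

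$$\mathrm{TV}(\widehat w\gamma,\widehat w'\gamma)\le\frac{\gamma(|w-w'|)}{\max\{\gamma(w),\gamma(w')\}}.\tag{21}$$

Indeed, if $\gamma(w)\ge\gamma(w')$, then $(\widehat w-\widehat w')_+\le(w-w')_+/\gamma(w)$.

Let $\nu_k\propto e^{-(\lambda-k\eta)\rho}\mu_k$ be the current law with the remaining tilt applied exactly. Then $\nu_0=\pi_\lambda$ and $\nu_N=\mu_N$, so it suffices to compare consecutive terms.

Fix $k$ and put $\beta=\lambda-(k+1)\eta$. Define the following functions of $y\sim\gamma$:

$$X=G_k(y),\qquad X'=G_{k+1}(R_k(y)),\qquad D=\operatorname{dist}(X,X'),$$

$$w_1=e^{-(\beta+\eta)\rho(X)},\qquad w_2=e^{-\eta c_k-\beta\rho(X')},\qquad w_3=(1-\ell_k)w_2.$$

Here $\ell_k$ is given by Lemma 2 for $h=-\eta c_k$. By definition, $\nu_k$ is the law of $X$ under $\widehat w_1\gamma$. Since $R_k\circ S_k=\mathrm{id}$,

$$\mu_{k+1}=(G_{k+1}\circ R_k)_\#(S_k)_\#\gamma.$$

Thus (6) shows that $\nu_{k+1}$ is the law of $X'$ under $\widehat w_3\gamma$. The oscillations of $\log w_1$ and $\log w_2$ give $\widehat w_1\le e^\lambda$ and $\widehat w_2\le e^{\lambda+1}$. We pass from $\nu_k$ to $\nu_{k+1}$ in three steps, using $\mathsf W\le\mathrm{TV}$ in the last two.

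*Replacing $X$ by $X'$.* This costs at most $\gamma(\widehat w_1D)\le\mathcal E_k^{\rm map}$.

*Replacing $w_1$ by $w_2$.* The inequality $|e^u-e^{u'}|\le(e^u+e^{u'})\min\{1,|u-u'|\}$ and the lower bound on the metric give

$$|w_1-w_2|\le(w_1+w_2)\big(\eta|c_k-\rho(X)|+D\big).$$

By (21) and (10), the cost is at most $(1+e)(\eta\mathcal E_k^{\rm crit}+\mathcal E_k^{\rm map})$.

*Replacing $w_2$ by $w_3$.* By (21), the cost is at most $\gamma(\widehat w_2\ell_k)\le e\|\ell_k\|_{[\lambda]}$. Taking $p=\lambda$ in (10) and (7) gives

$$\|\ell_k\|_{[\lambda]}\le C\lambda^2(B\eta)^2=CB^2\lambda^4/N^2.\tag{22}$$

Adding the three costs and summing over $k$ proves (12).

If $G_{k+1}=G_k\circ S_k$, the last assertion of Lemma 2 gives $D\le\mathbf 1\{\ell_k=1\}\le\ell_k$ almost everywhere. Hence (22) also bounds $\mathcal E_k^{\rm map}$. For exact rounds, take $B=1$ and the discrete metric. □

### A.5 Exact conditioning

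*Proof of Theorem 4.* Put $a_k=1-m_k$. In round $k$, we have $\bar h=\eta_k(\mathbf 1_{\mathcal C}\circ G_k-a_k)$. Pushing (6) through $G_k$ gives the inequality of measures

$$\mu_{k+1}\le e^{\eta_k(\mathbf 1_{\mathcal C}-a_k)}\mu_k.$$

Restricting it to $\mathcal C^c$ and to $\mathcal C$ yields

$$m_{k+1}\le m_ke^{-\eta_ka_k},\qquad \mu_{k+1}(\cdot\mid\mathcal C)\le e^{\kappa_k}\mu_k(\cdot\mid\mathcal C),\tag{23}$$

where $\kappa_k=\eta_km_k-\log(a_{k+1}/a_k)$.

The first inequality gives $a_{k+1}/a_k\ge1+u$, with $u=m_k(1-e^{-\eta_ka_k})/a_k\ge0$. We have

$$\eta_km_k-\tfrac12\eta_k^2a_km_k\le u\le\eta_km_k.$$

Since $\log(1+u)\ge\max\{0,u-u^2/2\}$ and $a_k+m_k=1$,

$$\kappa_k\le\min\{\eta_km_k,\ \tfrac12\eta_k^2m_k\}.\tag{24}$$

It remains to count the rounds and show that $\sum_k\kappa_k\le\varepsilon$. The sequence $m_k$ decreases, so the run has three consecutive phases, some possibly empty. Put $\theta=\varepsilon/16$.

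*Phase 1: $m_k>1/2$.* The step $\eta=\varepsilon/(2\log(e/a))$ is at most 1. By (24),

$$\log(a_{k+1}/a_k)\ge\eta m_k/2\ge\eta/4,\qquad \kappa_k\le\eta\log(a_{k+1}/a_k).$$

These logarithms sum to at most $\log(1/a)$. The phase therefore has at most $8\log^2(e/a)/\varepsilon$ rounds and contributes at most $\varepsilon/2$ to $\sum_k\kappa_k$.

*Phase 2: $m_k\le1/2$ and $\eta_k=\theta/\sqrt{m_k}\le1$.* Since $e^{-x/4}\le1-x/5$ on $[0,1]$, (23) gives

$$\sqrt{m_{k+1}}\le\sqrt{m_k}\,e^{-\eta_k/4}\le\sqrt{m_k}-\theta/5.$$

There are at most $5/\theta$ such rounds, each with $\kappa_k\le\theta^2/2$. Their contribution is at most $5\theta/2$.

*Phase 3: $\eta_k>1$.* As long as the run continues, (23) gives $\eta_{k+1}\ge\eta_ke^{\eta_k/4}$. By (24), $\kappa_k\le\theta^2/\eta_k$. These terms sum to at most $\theta^2/(1-e^{-1/4})\le5\theta^2$.

After a universal number of rounds in this phase, $\eta_k\ge4$. From then on, $\eta_{k+1}/4\ge e^{\eta_k/4}$. Since $m_k=\theta^2/\eta_k^2\le4/\eta_k$, at most $\log^*(1/\delta)$ further rounds give $m_k\le\delta$.

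Altogether, $\sum_k\kappa_k\le\varepsilon/2+5\theta/2+5\theta^2\le\varepsilon$. Iterating (23) proves (14).

For a general penalty, use the lifting behind rejection sampling. Let $\Phi$ be the standard normal distribution function, and set

$$\widetilde G_0(z,\zeta)=(G_0(z),\zeta),\qquad\widetilde{\mathcal C}=\{(x,\zeta):\Phi(\zeta)\le e^{-\lambda\rho(x)}\}.$$

This constraint has probability $\mu_0(e^{-\lambda\rho})$, and its conditional law has first marginal $\pi_\lambda$. The bounds in (14) imply total variation at most $\varepsilon+\delta$. Apply them with both parameters equal to $\varepsilon/2$. □

### A.6 Schedules and stationary points

*Proof of Proposition 5.* The map $S_k$ selects subgradients of a convex function, so it is monotone. Hence $S_{k,t}=(1-t)\mathrm{id}+tS_k$ satisfies

$$\langle S_{k,t}z-S_{k,t}z',z-z'\rangle\ge(1-t)|z-z'|^2.$$

By induction, $X_t^N$ is injective for $t<1$. An injective Borel map between Euclidean spaces has a Borel range and a Borel inverse, so the transitions are well defined. Since $X_0^N=\mathrm{id}$, every schedule telescopes to $X_1^N=G_0\circ S_0\circ\dots\circ S_{N-1}$.

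For the second claim, let $h=-\eta c_k$. Placing one derivative on $h$ gives $\|\nabla^2P_th\|_{\rm op}\le C\eta K/\sqrt t$. Use this bound for $t\le(e+K)^{-2}$ and (17) for larger $t$. Integration gives

$$\|\nabla^2f_k\|_{\rm op}\le CB\eta\log(e+K)\le1/2$$

when $c$ is small enough. Elliptic regularity makes $f_k$ smooth. Thus $R_k$ is a diffeomorphism, $S_k=R_k^{-1}$, and $DS_{k,t}\succeq\frac23I$ for all $t\in[0,1]$. It follows that $X^N$ is a smooth family of diffeomorphisms, and $T_N$ is the flow map of $v(\cdot,t)=\partial_tX_t^N\circ(X_t^N)^{-1}$. □

*Proof of Proposition 1.* Let $q_t$ be the continuous density of $\phi_t^v(Z)$. A compactly supported perturbation of $v$ affects only a bounded set of seeds, so we may differentiate (2) under the expectation. Variation of constants and stationarity give, for $0<t<1$,

$$2p_t(x)\,(v-v^0)(x,t)+\lambda\,q_t(x)\,D_x\phi^v_{t,1}(x)^\top\nabla\rho(\phi^v_{t,1}(x))=0.$$

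Every point of $\mathcal C$ minimizes $\rho$, so $\nabla\rho=0$ there. Hence $v=v^0$ along each trajectory of $v$ that ends in $\mathcal C$. By uniqueness of ODE solutions, $(\phi_1^v)^{-1}=(\phi_1^{v^0})^{-1}$ on $\mathcal C$. The two terminal laws therefore agree on every subset of $\mathcal C$. □
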